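# Coherence of Truncated Tail Value-at-Risk in Log-Concave and Heavy-Tailed Convex Models: A Triangle Test and the Least Coherent Majorant

Claude

*Autonomous unpublished manuscript*

**Abstract:** A distortion risk measure is coherent for all losses only if its distortion is concave. This excludes the truncated measures behind the Dependent Tail Value-at-Risk (DTVaR). We study what replaces concavity when the losses have a log-concave joint density or, more generally, a $(-1/\nu)$-concave law with $\nu>1$, with no symmetry assumed. For distortions whose spectrum is bounded and has at most one interval of decrease, coherence in all such models is equivalent to coherence for the uniform law on a triangle. It is also equivalent to an explicit mean-value inequality, which is necessary for every distortion. We then find the least distortion above a truncated TVaR that is coherent in all these models. Finally, in each such model, coherence of a truncated TVaR or of VaR persists when the levels are raised. All results allow conditioning on a quantile band of an associated loss, provided that the quantiles of the target are computed under the conditional law.

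**Keywords:** Dependent TVaR (DTVaR); coherence; distortion risk measure; log-concave distribution; convex measure; contraction parameter

## 1. Introduction

The Tail Value-at-Risk (TVaR) is coherent in the sense of Artzner et al. (1999), but it is sensitive to the largest observations. Several authors therefore average the quantiles over a bounded window; see Cont et al. (2010) and Jadhav et al. (2013). The Dependent TVaR (DTVaR) of Josaphat and Syuhada (2021) also conditions on an associated loss. Syuhada et al. (2022) estimated this measure, treated it as coherent, and left the choice of its contraction parameters open.

Without restrictions on the losses, truncation and coherence are incompatible. A distortion risk measure is subadditive exactly when its distortion is concave (Acerbi 2002; Kusuoka 2001). Moreover, the least coherent distortion above the Value-at-Risk (VaR) is the TVaR (see Delbaen 2002).

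Under restrictions, more is possible. At levels of at least $1/2$, VaR is subadditive for elliptical vectors (Embrechts et al. 2002) and for centrally symmetric convex measures with finite mean (Meyer and Reisner 1991; Bobkov 2010). Results for levels tending to one appear in Daníelsson et al. (2013) and Chen et al. (2026). Brunel (2019) asked whether the quantiles of all log-concave laws are subadditive, but a triangle is a counterexample; see Nagy et al. (2019) for the geometric background. Claims are skewed, and conditioning on an associated loss destroys symmetry even in a normal model. It is therefore natural to ask which distortions are coherent for *all* log-concave vectors.

In this paper, we show that concavity of the distortion $g$ is replaced by

$$g(u)\ \ge\ (1-u)\int_0^1 g(ut^2)\,dt+u\int_0^1 g\big(1-(1-u)t^2\big)\,dt,\qquad 0<u<1. \tag{1}$$

Condition (1) is necessary for every distortion. It is sufficient when the spectrum is bounded and has at most one interval of decrease, and sufficiency extends to heavy-tailed convex measures with tail index above one. We use this to find the best coherent repair of a truncated TVaR among all distortions above it. For VaR, the repair adds the fraction $3(1-\alpha)/(3-\alpha)$ of the distance to TVaR. We also show that each of these models has a critical contraction parameter.

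The proofs use three earlier ideas: the curvature formula for portfolio risk (Gouriéroux et al. 2000), the convex bodies of Ball (1988) and Bobkov (2010), and the inequality of Hadwiger (1956) for moments of inertia. To our knowledge, Theorems 1–3 are new.

Section 2 introduces the risk measures and the models. Section 3 presents the triangle test, and Section 4 the least coherent majorant. Section 5 treats the contraction parameter, Section 6 gives a Pareto illustration, and Section 7 concludes. The proofs are in Appendix A.

## 2. The Dependent Tail Value-at-Risk

Let $Q_p(X)$ be the lower $p$-quantile of a loss $X$. Fix $\alpha\in(0,1)$, $\delta\in[0,1)$ and contraction parameters $a,d\ge0$. Put $\alpha_1=\alpha+(1-\alpha)^{1+a}$ and $\delta_1=\delta+(1-\delta)^{1+d}$. An associated loss $Y$ determines the event $B=\{Q_\delta(Y)\le Y\le Q_{\delta_1}(Y)\}$. The DTVaR of a target loss $X$ is

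$$E\big[X\mid Q_\alpha(X)\le X\le Q_{\alpha_1}(X),\ B\big]. \tag{2}$$

**Example 1.** Let $Y$ be uniform on $(0,1)$, let $X'=Y$ and $X=Y-I(1/2<Y\le3/4)$, and take $\alpha=\delta=1/2$, $a=d=0$. Then $X\le X'$. However, (2) equals $7/8$ for $X$ and $3/4$ for $X'$, so it is not monotone.

The defect arises because the quantiles and the mean in (2) are taken under different laws. As in Dhaene et al. (2022), we take both under $P(\cdot\mid B)$ and define

$$D_{\alpha,\alpha_1}(X|Y)=\frac1{\alpha_1-\alpha}\int_\alpha^{\alpha_1}Q_p(X|B)\,dp,\qquad D_{\alpha,\alpha}(X|Y)=Q_\alpha(X|B). \tag{3}$$

Here $\alpha_1$ may be any number in $[\alpha,1]$. Measures (2) and (3) agree when $X$ is continuous and independent of $Y$.

A *distortion* is a nondecreasing function $g:[0,1]\to[0,1]$ with $g(0)=0$ and $g(1)=1$. Its risk measure is

$$\rho_g(X|Y)=\int_0^\infty g\big(P(X>x|B)\big)\,dx-\int_{-\infty}^0\big[1-g\big(P(X>x|B)\big)\big]\,dx .$$

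If $g$ is Lipschitz, then $\rho_g(X|Y)=\int_0^1Q_p(X|B)\,w(p)\,dp$, where $w(p)=g'(1-p)$ is the *spectrum*. Every $\rho_g$ is monotone, translation equivariant and positively homogeneous. Coherence therefore means subadditivity in $X$.

**Definition 1.** *For $\nu>1$, a random vector in $\mathbb R^n$ belongs to $\mathcal C_\nu$ if it has a density $\psi^{-(n+\nu)}$ with $\psi:\mathbb R^n\to(0,\infty]$ convex. A* convex model *consists of a vector $\xi\in\mathcal C_\nu$ with $n\ge2$ and a nonconstant affine function $Y$ of $\xi$. Its target losses are all affine functions of $\xi$.*

These are the $(-1/\nu)$-concave laws of Borell (1975). The class contains every log-concave density, the multivariate $t$ law with $\nu$ degrees of freedom, and the multivariate Pareto law of Mardia (1962) with tail index $\nu$. It is preserved by surjective affine maps and by conditioning on convex sets, in particular on $B$.

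Let $(S,Z)\in\mathcal C_\nu$, and let $f$ be the density of $S$. Define

$$V(s)=f(s)\operatorname{Var}(Z\mid S=s),\qquad W(p)=V\big(Q_p(S)\big).$$

We call $W$ the *profile* of $(S,Z)$. Put $\Lambda_p(X)=\int_p^1Q_r(X)\,dr$. The first lemma states the classical curvature formula without smoothness assumptions.

**Lemma 1.** *Let $(S,Z)\in\mathcal C_\nu$, and let $W_t$ be the profile of $(S+tZ,Z)$. For $p\in(0,1)$, the function $t\mapsto\Lambda_p(S+tZ)$ is twice continuously differentiable, with second derivative $W_t(p)$. Moreover, $\sup_{t,p}W_t(p)<\infty$.*

The next two lemmas describe the shape of the profile.

**Lemma 2.** *For $(S,Z)\in\mathcal C_\nu$, the ratio $W(p)/p^{3/2}$ is nonincreasing and the ratio $W(p)/(1-p)^{3/2}$ is nondecreasing.*

**Lemma 3.** *For $(S,Z)\in\mathcal C_\nu$, the function $V^{-1/(\nu-1)}$ is convex on the interior of the range of $S$.*

Lemma 3 is a version of Hadwiger's inequality for densities.

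## 3. The Triangle Test for Coherence

In the *triangle model*, $(\xi_1,\xi_2)$ is uniform on $\{x_1,x_2\ge0,\ x_1+x_2\le1\}$, and $Y=\xi_3$ is an independent uniform variable. This model is log-concave.

A bounded spectrum has *at most one interval of decrease* if there are $0\le p_1\le p_2\le1$ such that $w$ is nondecreasing on $(0,p_1)$, nonincreasing on $(p_1,p_2)$ and nondecreasing on $(p_2,1)$. This covers all S-shaped and inverse-S-shaped Lipschitz distortions. It also covers every mixture of one measure (3), with $\alpha<\alpha_1$, and a coherent measure with bounded spectrum.

**Theorem 1.** *Fix $\delta$, $d$ and a distortion $g$. Consider the following statements:*

*(a) $\rho_g$ is finite and subadditive in every convex model;*

*(b) $\rho_g$ is subadditive in the triangle model;*

*(c) $g$ satisfies (1).*

*Then (a) ⇒ (b) ⇒ (c). If $g$ is Lipschitz and its spectrum has at most one interval of decrease, the three statements are equivalent.*

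The right-hand side of (1) is the mean of $g$ under a probability law with mean $u$. Concavity requires Jensen's inequality for every such law, whereas (1) requires it for only one.

For unimodal spectra, the test reduces to a single inequality.

**Corollary 1.** *Let the spectrum $w$ be bounded and unimodal, that is, $p_2=1$. Then $\rho_g$ is coherent in every convex model if and only if*

$$w(1-)\ \ge\ \frac32\int_0^1\sqrt p\;w(p)\,dp. \tag{4}$$

**Remark 1.** For every $a>0$, the measure (3) has $w(1-)=0$, so it fails to be subadditive in the triangle model. There it coincides with (2). Hence the convexity asserted in Property 1 of Syuhada et al. (2022) does not hold, even for bounded log-concave losses.

## 4. The Least Coherent Majorant of DTVaR

Let $0<\alpha<\alpha_1<1$. There is a unique $\beta\in(\alpha,\alpha_1)$ with

$$(\alpha/\beta)^{3/2}(1-\beta)=1-\alpha_1, \tag{5}$$

because the left-hand side is strictly decreasing in $\beta$. Put $\lambda=1-(\alpha/\beta)^{3/2}$ and

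$$D^*_{\alpha,\alpha_1}(X|Y)=\frac1{\alpha_1-\alpha}\left[\int_\alpha^\beta Q_p(X|B)\,dp+\lambda\int_\beta^1Q_p(X|B)\,dp\right]. \tag{6}$$

For $\alpha_1=\alpha$, put $\beta=\alpha$ and

$$D^*_{\alpha,\alpha}(X|Y)=Q_\alpha(X|B)+\frac3{3-\alpha}\,E\big[(X-Q_\alpha(X|B))_+\mid B\big]. \tag{7}$$

**Theorem 2.** *Let $0<\alpha\le\alpha_1<1$. Let $g_0$ be the distortion of $D_{\alpha,\alpha_1}$.*

*(i) $D^*_{\alpha,\alpha_1}$ is a distortion risk measure whose distortion $g^*$ satisfies $g^*\ge g_0$. It is coherent in every convex model.*

*(ii) If $g\ge g_0$ is any distortion for which $\rho_g$ is subadditive in the triangle model, then $g\ge g^*$.*

Part (ii) imposes no shape or continuity condition on $g$. Thus $D^*$ plays the role in convex models that TVaR plays for unrestricted losses.

**Remark 2.** TVaR gives the largest losses the weight $1/(1-\alpha)$. In (6), this weight is $\lambda/(\alpha_1-\alpha)\le3/(2\alpha)$. In (7), which is a GlueVaR measure in the sense of Belles-Sampera et al. (2014), it is $3/(3-\alpha)<3/2$. At $\alpha=0.99$, the weight in (7) is $1.49$, against $100$ for TVaR.

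## 5. The Choice of the Contraction Parameter

In a particular model, the truncated measure may be coherent without any repair. The levels at which this happens have a simple structure.

**Theorem 3.** *Let $\mathcal K$ be a convex cone of target losses in a convex model, and let $0<\alpha\le\alpha_1\le1$ with $\alpha<1$. Suppose that $D_{\alpha,\alpha_1}$ is subadditive on $\mathcal K$. Then so is $D_{\alpha',\alpha_1'}$ whenever $\alpha\le\alpha'<1$ and $\max(\alpha',\alpha_1)\le\alpha_1'\le1$.*

Taking $\alpha_1=\alpha$ shows that subadditivity of VaR at one level implies subadditivity at every higher level.

The level $\alpha_1$ decreases continuously in $a$, and $a=0$ gives the conditional TVaR. Hence, for fixed $\alpha$, $\delta$ and $d$, there is a critical value $a^*\in[0,\infty]$ such that (3) is coherent on $\mathcal K$ exactly when $a\le a^*$. By Remark 1, $a^*=0$ in the triangle model.

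## 6. Numerical Illustration under Pareto Losses

Syuhada et al. (2022) fitted a Pareto law with shape $2.0468$ and scale $2203.9$ to vehicle insurance claims. Consider any number of claims with these margins and Mardia's joint law, which lies in $\mathcal C_{2.0468}$. Take $\delta=d=0$, so that there is no conditioning. By Theorem 2, the measure (7) is coherent on all their portfolios. Table 1 gives its value for one claim.

**Table 1.** VaR, its least coherent majorant (7), and TVaR.

| $\alpha$ | VaR | $D^*_{\alpha,\alpha}$ | TVaR |
|---|---|---|---|
| 0.90 | 4584 | 5511 | 11,069 |
| 0.95 | 7320 | 7986 | 16,419 |
| 0.99 | 18,705 | 19,003 | 38,679 |

At the 99% level, the coherent measure (7) adds 1.6% to VaR, whereas TVaR adds 107%.

## 7. Conclusions

For bounded spectra with at most one interval of decrease, the triangle decides coherence in all convex models. A truncated TVaR fails the test, but it has an explicit least repair among all distortions above it.

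Two limitations remain. First, we have not determined whether (1) is sufficient for Lipschitz distortions whose spectra have several intervals of decrease. Theorem 2 does not depend on this question. Second, independent Pareto losses do not form a convex model, and we make no claim for the Farlie–Gumbel–Morgenstern model of Syuhada et al. (2022).

## Appendix A

**Theorem A1** (Borell 1975; Brascamp and Lieb 1976). *Let $\psi:\mathbb R^j\times\mathbb R^k\to(0,\infty]$ be convex and let $N>k$. If $H(x)=\int\psi(x,y)^{-N}dy$ is finite for every $x$, then $H^{-1/(N-k)}$ is convex.*

We take $\psi$ in Definition 1 to be lower semicontinuous, which changes it only on the boundary of its domain. Then

$$\psi(x)\ge c(1+|x|)\quad\text{for some }c>0. \tag{A1}$$

Indeed, its sublevel sets have finite volume and, at large levels, nonempty interior. They are therefore bounded, so $\psi$ grows at least linearly and attains its minimum. If the minimum were zero at $x_0$, then $\psi(x)\le C|x-x_0|$ on a simplex with vertex $x_0$, which contradicts integrability.

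By (A1), all target losses are integrable. By Theorem A1, marginals stay in $\mathcal C_\nu$. Below, $N=\nu+2>3$, and $h=\psi^{-N}$ is the density of $(S,Z)$.

**Proof for Lemma 1.** For $j=0,1,2$, put $M_j(x,t)=\int z^jh(x-tz,z)\,dz$. By (A1), the integrand is bounded by $C(1+|z|)^{j-N}$, uniformly in $(x,t)$.

The density is continuous away from the boundary of its convex support. A line through the interior of the support meets this boundary at most twice. By dominated convergence, the $M_j$ are continuous, and $M_0>0$, on the open set of $(x,t)$ for which the line $\{s+tz=x\}$ meets the interior.

On this set, Fubini's theorem gives the continuous gradients

$$\nabla P(S+tZ\le x)=(M_0,-M_1),\qquad \nabla E[Z;\,S+tZ>x]=(-M_1,M_2).$$

By the implicit function theorem, $q(t)=Q_p(S+tZ)$ is continuously differentiable and $q'=M_1/M_0$. Since

$$\Lambda_p(S+tZ)=\min_x\big\{(1-p)x+E(S+tZ-x)_+\big\},$$

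its first derivative is $E[Z;\,S+tZ>q(t)]$. Its second derivative is $M_2-M_1^2/M_0=W_t(p)$, which is bounded by $\sup M_2<\infty$. □

**Proof for Lemma 2.** The second assertion follows from the first on replacing $S$ by $-S$. With $F$ the distribution function of $S$, we must show that $V/F^{3/2}$ is nonincreasing. This statement does not depend on the normalization of $h$.

*Step 1: smoothing.* For large $k$, the function $\inf_y\{\psi(y)+k|x-y|\}$ is convex and $k$-Lipschitz, satisfies (A1) with the same $c$, and increases to $\psi$. Convolve it with a smooth symmetric probability kernel supported in the ball of radius $k^{-2}$. By Jensen's inequality, (A1) is preserved, and the change is at most $1/k$.

By dominated convergence, the corresponding functions $V_k$ and $F_k$ converge to $V$ and $F$ inside the range of $S$. We may therefore assume that $\psi$ is finite, smooth and Lipschitz. Then $|\nabla h|\le C(1+|x|)^{-N-1}$, which justifies the differentiations below.

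It suffices to prove $FV'\le\frac32fV$ at each point. After a translation, the point is $s=0$ and $\int zh(0,z)\,dz=0$. Put

$$R^2=\int|z|h(0,z)\,dz,\qquad V'_\pm=\int_{\pm z>0}z^2\,\partial_sh(0,z)\,dz .$$

Then $V'=V'_++V'_-$. We may assume $V'>0$. Note that $\chi=h^{-1/3}=\psi^{N/3}$ is convex.

*Step 2: a convex body.* For $v\in\mathbb R^2\setminus\{0\}$, put $J(v)=2\int_0^\infty rh(rv)\,dr$. This function is homogeneous of degree $-2$. The set $K=\{J\ge1\}\cup\{0\}$ is convex, as in Ball (1988) and Bobkov (2010). We include the argument.

Let $v_1,v_2\in K\setminus\{0\}$ and $v=\theta_1v_1+\theta_2v_2\ne0$, where $\theta_i>0$ and $\theta_1+\theta_2=1$. For $x\in(0,1)$, define $r_i(x)$ by $2\int_0^{r_i}rh(rv_i)\,dr=x^2$. Then $r_i'=x\chi(r_iv_i)^3/r_i$.

Put $r=(\theta_1/r_1+\theta_2/r_2)^{-1}$. The point $rv$ is the convex combination of the points $r_iv_i$ with weights $\theta_ir/r_i$. By convexity of the cube and of $\chi$,

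$$rr'=xr^3\sum_i\theta_i\frac{\chi(r_iv_i)^3}{r_i^3}\ \ge\ x\Big(\sum_i\frac{\theta_ir}{r_i}\chi(r_iv_i)\Big)^3\ \ge\ \frac x{h(rv)} .$$

Integrating over $x$ gives $J(v)\ge1$.

*Step 3: the area bound.* Polar coordinates show that the area of $K\cap\{s\le0\}$ equals $F$. The zero-mean condition gives $J(0,\pm1)=R^2$, so the points $(0,\pm R)$ lie on the boundary of $K$. At these points,

$$\nabla J(0,\pm R)=\big(2V'_\pm/R^3,\ \mp2/R\big).$$

By convexity, $K$ lies in both half-planes $\pm z\le R+sV'_\pm/R^2$. Their intersection with $\{s\le0\}$ is a triangle with base $2R$ and height $2R^3/V'$. Hence

$$FV'\le2R^4. \tag{A2}$$

*Step 4: a moment inequality.* We show that

$$fV\ge\tfrac43R^4. \tag{A3}$$

For symmetric unimodal densities, this is a classical inequality of Gauss–Winckler type. Both sides are quadratic in $h$, so we may assume $h(0,0)=1$. Write $\chi(z)=\chi(0,z)$.

For $x\in(0,R)$, define $r_\pm(x)>0$ by $2\int_0^{r_\pm}z\,\chi(\pm z)^{-3}dz=x^2$. Then $r_\pm'=x\chi(\pm r_\pm)^3/r_\pm$. Between $0$ and $\pm r_\pm$, the function $\chi$ lies below its chord. The identity $2\int_0^rz(1+bz)^{-3}dz=r^2/(1+br)^2$ therefore gives $x\ge r_\pm/\chi(\pm r_\pm)$.

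For $H(x)=x/r_++x/r_-$, it follows that

$$H'=\sum_\pm\frac1{r_\pm}\Big(1-\frac{x^2\chi(\pm r_\pm)^3}{r_\pm^2}\Big)\le\sum_\pm\frac{1-\chi(\pm r_\pm)}{r_\pm}\le0 .$$

The last inequality is the convexity of $\chi$. A change of variables gives

$$f=\int_0^RH\,dx,\qquad V=\int_0^Rx(r_++r_-)\,dx\ge4\int_0^R\frac{x^2}H\,dx .$$

Both $x^2$ and $1/H$ are nondecreasing. Chebyshev's integral inequality and the Cauchy–Schwarz inequality yield

$$V\ge\frac{4R^2}3\int_0^R\frac{dx}H\ge\frac{4R^4}{3f}.$$

This is (A3). Together, (A2) and (A3) give $FV'\le\frac32fV$. □

**Proof for Lemma 3.** Let $s=(1-\theta)s_0+\theta s_1$, with $0<\theta<1$ and $s_0\ne s_1$ inside the range of $S$. Let $\ell$ be an affine function with $\ell(s)=E[Z|S=s]$, and put

$$U_\pm(x)=\int\big(z-\ell(x)\big)_\pm^2\,h(x,z)\,dz .$$

Then $U_++U_-\ge V$, with equality at $s$.

As the slope of $\ell$ runs through $\mathbb R$, the fraction $U_+/(U_++U_-)$ varies continuously. It passes from $0$ to $1$ at one of the points $s_0,s_1$, and from $1$ to $0$ at the other. Choose the slope so that the two fractions have a common value $\kappa$.

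For $b>0$, the function $(x,y)\mapsto x^{1+b}y^{-b}$ is convex on $(0,\infty)^2$ and increasing in $x$. Hence $\psi^{N/(N-2)}(z-\ell)_\pm^{-2/(N-2)}$ is convex. By Theorem A1 with exponent $N-2$, the functions $U_\pm^{-1/(\nu-1)}$ are convex. Therefore $U_+(s)\ge\kappa M$ and $U_-(s)\ge(1-\kappa)M$, where

$$M=\Big[(1-\theta)V(s_0)^{-1/(\nu-1)}+\theta V(s_1)^{-1/(\nu-1)}\Big]^{-(\nu-1)} .$$

Adding the two inequalities gives $V(s)\ge M$. □

**Proof for Theorem 1.** We work under $P(\cdot|B)$ and omit $Y$ from the notation. The implication (a) ⇒ (b) is immediate.

*(b) ⇒ (c).* Put $G(p)=g(1-p)$ and

$$A_0(m)=\int_0^1G(mt^2)\,dt,\qquad A_1(m)=\int_0^1G\big(1-(1-m)t^2\big)\,dt,$$

and define $TG(m)=(1-m)A_0(m)+mA_1(m)$. With $u=1-m$, condition (1) reads $G\ge TG$ on $(0,1)$.

For $0<m<1$, the loss $X_m=m\xi_1+\xi_2$ has the triangular law on $[0,1]$ with mode $m$. Its distribution function is $x^2/m$ on $[0,m]$ and $1-(1-x)^2/(1-m)$ on $[m,1]$. Consequently,

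$$\varphi(m):=\rho_g(X_m)=mA_0(m)+(1-m)A_1(m).$$

The representation $A_0(m)=m^{-1/2}\int_0^mG(p)/(2\sqrt p)\,dp$, and the analogous one for $A_1$, show that both functions are locally Lipschitz. Almost everywhere,

$$A_0'=\frac{G-A_0}{2m},\qquad A_1'=\frac{A_1-G}{2(1-m)} .$$

Thus $\varphi'=(A_0-A_1)/2$, and almost everywhere

$$\varphi''(m)=\frac{G(m)-TG(m)}{4m(1-m)}. \tag{A4}$$

Statement (b) makes $\varphi$ convex, so $G\ge TG$ almost everywhere. Since $G$ is nonincreasing and $TG$ is continuous, the inequality holds throughout $(0,1)$.

*(c) ⇒ (a).* The spectrum has bounded variation, so

$$\rho_g(X)=w(0+)\,EX+\int_{(0,1)}\Lambda_p(X)\,dw(p).$$

By Lemma 1 and dominated convergence, every $(S,Z)\in\mathcal C_\nu$ satisfies

$$\frac{d^2}{dt^2}\rho_g(S+tZ)=\int_{(0,1)}W_t(p)\,dw(p). \tag{A5}$$

Apply this to $(X_m,\xi_1)$, which has density $2$ on a triangle. At the $p$-quantile of $X_m$, the variable $\xi_1$ is uniform on an interval of length $\sqrt{p/m}$ if $p\le m$, and of length $\sqrt{(1-p)/(1-m)}$ otherwise. The profile is therefore $\tau_m/6$, where

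$$\tau_m(p)=\min\Big\{\Big(\frac pm\Big)^{3/2},\ \Big(\frac{1-p}{1-m}\Big)^{3/2}\Big\}.$$

Comparing (A4) with (A5), and using continuity in $m$, we obtain

$$\int\tau_m\,dw=\frac{3\,[G(m)-TG(m)]}{2m(1-m)},\qquad0<m<1. \tag{A6}$$

By (c), these integrals are nonnegative.

We claim that $\int W\,dw\ge0$ for every profile $W$. This is clear if $w$ is nondecreasing. If $w$ is nonincreasing, (A6) and (c) force $dw=0$. In the remaining cases, put

$$\widetilde W(p)=\min\Big\{W(p_1)\Big(\frac p{p_1}\Big)^{3/2},\ W(p_2)\Big(\frac{1-p}{1-p_2}\Big)^{3/2}\Big\},$$

omitting the first term if $p_1=0$ and the second if $p_2=1$.

By Lemma 2, $W\ge\widetilde W$ on $(0,p_1]\cup[p_2,1)$, and $W\le\widetilde W$ on $[p_1,p_2]\cap(0,1)$. In particular, the two functions agree at any of $p_1,p_2$ that lies in $(0,1)$. The sign pattern of $dw$ now gives

$$\int W\,dw\ \ge\ \int\widetilde W\,dw. \tag{A7}$$

The function $\widetilde W$ is a positive multiple of some $\tau_m$ or, if a term was omitted, a bounded increasing limit of such multiples. The right-hand side of (A7) is thus nonnegative, which proves the claim.

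Finally, let $X,X'$ be target losses with linearly independent linear parts. Then $(X,X'-X)\in\mathcal C_\nu$. By (A5), the function $t\mapsto\rho_g((1-t)X+tX')$ is convex, and homogeneity gives subadditivity. Since $n\ge2$, all other pairs are $L^1$-limits of such pairs, and $\rho_g$ is $L^1$-continuous. □

**Proof for Corollary 1.** Integration by parts shows that (4) is equivalent to $\int p^{3/2}dw\ge0$.

For necessity, use (A6) and note that $m^{3/2}\tau_m(p)\uparrow p^{3/2}$ as $m\uparrow1$.

For sufficiency, a nondecreasing $w$ needs no argument, and a nonincreasing $w$ satisfying (4) is constant. Otherwise, $\widetilde W$ in (A7) is a positive multiple of $p^{3/2}$, and the preceding proof applies. □

**Proof for Theorem 2.** Write $G_0$, $G^*$ and $G$ for the functions $g_0(1-p)$, $g^*(1-p)$ and $g(1-p)$.

*(i)* First let $\alpha<\alpha_1$. By (5), $\lambda(1-\beta)=\alpha_1-\beta$, so the spectrum $w^*$ of (6) has total mass one. The function $G^*$ equals $G_0$ on $[0,\beta]$. On $[\beta,1]$, it is the chord of $G_0$, which is convex there. Hence $g^*\ge g_0$.

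The measure $(\alpha_1-\alpha)\,dw^*$ has an atom $1$ at $\alpha$ and an atom $-(\alpha/\beta)^{3/2}$ at $\beta$. Thus $\int p^{3/2}dw^*=0$, and Corollary 1 gives coherence. For $m\ge\beta$, the function $\tau_m$ is proportional to $p^{3/2}$ on $(0,\beta]$. By (A6),

$$G^*=TG^*\quad\text{on }[\beta,1). \tag{A8}$$

Now let $\alpha_1\downarrow\alpha$. Then $\beta\to\alpha$ and

$$\frac{\alpha_1-\alpha}\lambda=\frac{\beta-\alpha}\lambda+1-\beta\ \longrightarrow\ \frac{2\alpha}3+1-\alpha=\frac{3-\alpha}3 .$$

The quantile functions of target losses are continuous, so (6) converges to (7). Hence (7) is coherent. Its function $G^*$ equals $1$ on $[0,\alpha)$ and $3(1-p)/(3-\alpha)$ on $[\alpha,1]$, so $g^*\ge g_0$. Identity (A8) passes to the limit on $(\alpha,1)$, and it holds at $\alpha$ by right-continuity.

*(ii)* Put $\Delta=G^*-G$. Then $\Delta\le0$ on $[0,\beta)$ and at $1$. By Theorem 1 and (A8), $\Delta\le T\Delta$ on $[\beta,1)$.

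Suppose that $M=\sup\Delta>0$. Since $\Delta\le G^*$ and $G^*(1-)=0$, there is $\varepsilon>0$ such that $M$ is the supremum of $\Delta$ over $[\beta,1-\varepsilon]$.

For $m$ in this interval, $T\Delta(m)$ is the mean of $\Delta$ under a probability law. This law gives $[0,\beta)$ the mass $(1-m)\sqrt{\beta/m}\ge\varepsilon\sqrt\beta$. Therefore $M\le(1-\varepsilon\sqrt\beta)M$, a contradiction. Hence $g\ge g^*$. □

**Proof for Theorem 3.** The case $\alpha_1'=1$ is the conditional TVaR, so assume $\alpha_1'<1$. Take $X,X'\in\mathcal K$.

If one loss is constant, or if their linear parts are positive multiples of each other, the measure is additive on the pair. If the linear parts are negative multiples of each other, subadditivity means $D(X)+D(-X)\ge0$. This persists because (3) is nondecreasing in both levels.

Otherwise, let $W_t$ and $V_t$ correspond to $((1-t)X+tX',\,X'-X)$ for $0<t<1$.

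Suppose first that $\alpha<\alpha_1$. By Lemma 1, the hypothesis gives $W_t(\alpha)\ge W_t(\alpha_1)$. Thus the convex function $V_t^{-1/(\nu-1)}$ of Lemma 3 has a nonnegative secant slope between the corresponding quantiles. Its secant slopes are nondecreasing in both endpoints, so $W_t(\alpha')\ge W_t(\alpha_1')$ whenever $\alpha'<\alpha_1'$. By Lemma 1, $D_{\alpha',\alpha_1'}$ is convex along the segment.

Suppose next that $\alpha=\alpha_1$. Along the segment, $D_{\alpha,\alpha+\varepsilon}$ has the second derivative

$$\frac{W_t(\alpha)-W_t(\alpha+\varepsilon)}\varepsilon .$$

By Lemmas 1 and 2, these quotients are uniformly bounded for small $\varepsilon$. By Lemma 3, they converge to $-\partial_p^+W_t(\alpha)$ as $\varepsilon\downarrow0$. This limit is therefore the distributional second derivative of $D_{\alpha,\alpha}$ along the segment.

The hypothesis gives $\partial_p^+W_t(\alpha)\le0$ for almost every $t$. For these $t$, Lemma 3 shows that $W_t$ is nonincreasing on $[\alpha,1)$. Again, $D_{\alpha',\alpha_1'}$ is convex along the segment when $\alpha'<\alpha_1'$.

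In both cases, the assertion for $\alpha'=\alpha_1'$ follows by letting the upper level decrease to $\alpha'$. □

## References

Acerbi, Carlo. 2002. Spectral measures of risk: A coherent representation of subjective risk aversion. *Journal of Banking & Finance* 26: 1505–18.

Artzner, Philippe, Freddy Delbaen, Jean-Marc Eber, and David Heath. 1999. Coherent measures of risk. *Mathematical Finance* 9: 203–28.

Ball, Keith. 1988. Logarithmically concave functions and sections of convex sets in $\mathbb R^n$. *Studia Mathematica* 88: 69–84.

Belles-Sampera, Jaume, Montserrat Guillén, and Miguel Santolino. 2014. Beyond value-at-risk: GlueVaR distortion risk measures. *Risk Analysis* 34: 121–34.

Bobkov, Sergey G. 2010. Convex bodies and norms associated to convex measures. *Probability Theory and Related Fields* 147: 303–32.

Borell, Christer. 1975. Convex set functions in $d$-space. *Periodica Mathematica Hungarica* 6: 111–36.

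Brascamp, Herm Jan, and Elliott H. Lieb. 1976. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *Journal of Functional Analysis* 22: 366–89.

Brunel, Victor-Emmanuel. 2019. Concentration of the empirical level sets of Tukey's halfspace depth. *Probability Theory and Related Fields* 173: 1165–96.

Chen, Yongzhao, Ka Chun Cheung, Hok Kan Ling, Qihe Tang, and Sheung Chi Phillip Yam. 2026. Asymptotic diversification of Value-at-Risk with heterogeneous tails. *arXiv* arXiv:2611.41694.

Cont, Rama, Romain Deguest, and Giacomo Scandolo. 2010. Robustness and sensitivity analysis of risk measurement procedures. *Quantitative Finance* 10: 593–606.

Daníelsson, Jón, Bjørn N. Jorgensen, Gennady Samorodnitsky, Mandira Sarma, and Casper G. de Vries. 2013. Fat tails, VaR and subadditivity. *Journal of Econometrics* 172: 283–91.

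Delbaen, Freddy. 2002. Coherent risk measures on general probability spaces. In *Advances in Finance and Stochastics*. Berlin: Springer, pp. 1–37.

Dhaene, Jan, Roger J. A. Laeven, and Yiying Zhang. 2022. Systemic risk: Conditional distortion risk measures. *Insurance: Mathematics and Economics* 102: 126–45.

Embrechts, Paul, Alexander McNeil, and Daniel Straumann. 2002. Correlation and dependence in risk management: Properties and pitfalls. In *Risk Management: Value at Risk and Beyond*. Cambridge: Cambridge University Press, pp. 176–223.

Gouriéroux, Christian, Jean-Paul Laurent, and Olivier Scaillet. 2000. Sensitivity analysis of values at risk. *Journal of Empirical Finance* 7: 225–45.

Hadwiger, Hugo. 1956. Konkave Eikörperfunktionale und höhere Trägheitsmomente. *Commentarii Mathematici Helvetici* 30: 285–96.

Jadhav, Deepak, Thekke Variyam Ramanathan, and Uttara Naik-Nimbalkar. 2013. Modified expected shortfall: A new robust coherent risk measure. *Journal of Risk* 16: 69–83.

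Josaphat, Bony Parulian, and Khreshna Syuhada. 2021. Dependent conditional value-at-risk for aggregate risk models. *Heliyon* 7: e07492.

Kusuoka, Shigeo. 2001. On law invariant coherent risk measures. *Advances in Mathematical Economics* 3: 83–95.

Mardia, Kanti V. 1962. Multivariate Pareto distributions. *Annals of Mathematical Statistics* 33: 1008–15.

Meyer, Mathieu, and Shlomo Reisner. 1991. A geometric property of the boundary of symmetric convex bodies and convexity of flotation surfaces. *Geometriae Dedicata* 37: 327–37.

Nagy, Stanislav, Carsten Schütt, and Elisabeth M. Werner. 2019. Halfspace depth and floating body. *Statistics Surveys* 13: 52–118.

Syuhada, Khreshna, Oki Neswan, and Bony Parulian Josaphat. 2022. Estimating copula-based extension of Tail Value-at-Risk and its application in insurance claim. *Risks* 10: 113.
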